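\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Simpler Proofs of Path-length Regret Bounds for Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of \citet{bubeck2019}: log-barrier mirror descent,
tilted towards the arm played last, has regret
$\order(\sqrt{KV_\infty\ln T}+K\ln T)$ against an adaptive adversary, where
$V_\infty$ is the max-norm path-length of the losses. We give a short,
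self-contained proof for the same algorithm and the same parameters. Each update
multiplies one inverse weight by a scalar, and the tilt makes the product of
these scalars telescope. No stability lemma, variance bound or separate analysis
of the sampling bias is needed.

The same viewpoint leads to a simpler algorithm and proof for their second upper
bound, which concerns the $1$-norm path-length $V_1$ and an oblivious adversary.
There it improves $\otil(K^{1/3}V_1^{1/3}T^{1/6}+K^2)$ to
$\otil(\min\{\sqrt{KV_\infty},(KTV_1)^{1/4}\}+K)$.
\end{abstract}

\section{Introduction}

In the adversarial multi-armed bandit problem \citep{auer2002}, a learner
chooses among $K$ arms for $T$ rounds and sees only the losses of the arms it
chooses. The minimax regret is of order $\sqrt{KT}$. Path-length bounds improve
on this when the losses change slowly, by replacing $T$ with the total movement
of the loss vectors.

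The central result of this kind is Theorem~2 of \citet{bubeck2019}, which gives
regret $\otil(\sqrt{KV_\infty}+K)$ against an adaptive
adversary.\footnote{Factors polylogarithmic in $T$ are hidden by
$\otil(\cdot)$.} Its proof has two parts. The first bounds the regret of an
auxiliary sequence of distributions by a sum of squared prediction errors. It
does so by invoking Theorem~7 of \citet{wei2018}, which rests on a local-norm
stability analysis of mirror descent. The second computes the effect of sampling
from a tilted distribution, and extracts from it a negative sum of squares that
cancels the first sum.

We show that this decomposition can be avoided.
\begin{itemize}
\item In Section~\ref{sec:max} we prove their theorem in full, with explicit
constants and for a wider range of parameters. The proof consists of two
tangent-line inequalities. The first bounds the regret by the logarithm of a
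product of scalars, one per round. The second shows that the product telescopes,
up to an error in the rounds where an arm is played twice in a row. That error
is the path-length term.

\item In Section~\ref{sec:one} we recover and improve the bound of their
Theorem~3, for an oblivious adversary. Here we change the algorithm. Ours has no
partition of the arms into two groups, no per-arm predictions and no optimistic
step. At $V_1=T$ the leading term drops from $K^{1/3}\sqrt T$ to
$K^{1/4}\sqrt T$.
\end{itemize}
Table~\ref{tab} compares the bounds. Neither proof relies on an outside result.
We do not revisit the lower bound or the linear bandit results of
\citet{bubeck2019}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Regret bounds after tuning, up to logarithmic factors.}\label{tab}
\smallskip
\begin{tabular}{|c|c|c|}
\hline
Adversary & \citet{bubeck2019} & This paper\\
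\hline
Adaptive & $\sqrt{KV_\infty}+K$ &
same bound, same algorithm (Theorem~\ref{thm:max})\\
\hline
Oblivious & $K^{1/3}V_1^{1/3}T^{1/6}+K^2$ &
$\min\{\sqrt{KV_\infty},(KTV_1)^{1/4}\}+K$ (Theorem~\ref{thm:one})\\
\hline
\end{tabular}
\end{table}

\subsection{Related work}

\citet{wei2018} proved the bound $\otil(\sqrt{KV_1}+K)$.
Algorithm~\ref{alg:max}, including the use of the last observed loss as a
baseline and the tilt towards the last arm, is due to \citet{bubeck2019}. The
closest later work we know of is that of \citet{zhang2026}, who proves a
second-order path-length bound for the same algorithm. His analysis keeps the
decomposition above and refines both parts. It assumes an oblivious adversary,
so his result and Theorem~\ref{thm:max} are incomparable.

Several of our ingredients are known. Writing the log-barrier update in inverse
weights, and comparing with a smoothed arm, are standard
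\citep{foster2016,agarwal2017}. Our potential is the usual Bregman divergence,
up to scaling and an additive constant. The tangent-line inequality for
exp-concave functions is familiar from logarithmic regret bounds
\citep{hazan2007}. The function $c-c^2/2$ is implicit in the cancellation of
\citet{bubeck2019} and explicit in \citet{zhang2026}. What we add is the
observation that the tilt makes the update factors themselves telescope.

In Section~\ref{sec:one} we use the hybrid regularizer of \citet{bubeck2018},
weighted as in \citet{bubeck2019}. The split into long and short gaps at the end
of Appendix~\ref{app:one} is also taken from the latter paper.

\subsection{Problem setup and notation}

Let $2\le K\le T$. In round $t$ an adversary fixes $\ell_t\in[0,1]^K$, and the
learner, without seeing it, plays an arm $i_t\in[K]=\{1,\dots,K\}$ and observes
$c_t=\ell_{t,i_t}$. An \emph{adaptive} adversary may use $i_1,\dots,i_{t-1}$ to
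choose $\ell_t$, while an \emph{oblivious} one fixes all losses in advance.
Either may randomize. The regret and the path-lengths are
\[
\reg=\max_{i^\star\in[K]}\E\Big[\sum_{t=1}^T(c_t-\ell_{t,i^\star})\Big],
\qquad
V_a=\E\Big[\sum_{t=2}^T\|\ell_t-\ell_{t-1}\|_a\Big]\quad(a=1,\infty).
\]
As in \citet{bubeck2019}, the learning rate may be tuned using the path-length
or an upper bound on it.

We write $\E_t$ for expectation given $\ell_t$ and everything before round $t$.
The probability simplex is $\Delta_K$, its vertices are $\e_i$, and $\one$ is the
all-ones vector. The Bregman divergence of $\psi$ is
$D_\psi(x,y)=\psi(x)-\psi(y)-\inn{\nabla\psi(y),x-y}$. Throughout, $i^\star$ is
an arm attaining the maximum above and
$p=(1-\frac1T)\e_{i^\star}+\frac1{KT}\one\in\Delta_K$, so that
\begin{equation}\label{eq:p}
p_i\ge\frac1{KT}\quad\text{for all }i,
\qquad
\reg\le1+\E\Big[\sum_{t=1}^T\big(c_t-\inn{p,\ell_t}\big)\Big].
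\end{equation}

\section{Path-length Bounds from Telescoping Updates}

\subsection{The bound in terms of $V_\infty$}\label{sec:max}

\begin{algorithm}[t]
\caption{\citep[Algorithm~1]{bubeck2019}}\label{alg:max}
\textbf{Parameters:} $\eta>0$, $\alpha\in(0,1)$, and
$\psi(x)=\frac1\eta\sum_i\ln\frac1{x_i}$.\\
\textbf{Start:} $x_1=w_1=\one/K$ and $c_0=0$.\\
\textbf{For} $t=1,\dots,T$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Draw $i_t\sim w_t$, observe $c_t$, and set
$\hat\ell_t=c_{t-1}\one+\frac{c_t-c_{t-1}}{w_{t,i_t}}\e_{i_t}$.
\item Set $x_{t+1}=\argmin_{x\in\Delta_K}\inn{x,\hat\ell_t}+D_\psi(x,x_t)$.
\item Set $w_{t+1}=(1-\alpha_{t+1})x_{t+1}+\alpha_{t+1}\e_{i_t}$, with
$\alpha_{t+1}=\frac{\alpha(1-c_t)}{1+\alpha(1-c_t)}$.
\end{enumerate}
\end{algorithm}

We view Algorithm~\ref{alg:max} through the inverse weights
$u_{t,i}=1/x_{t,i}$. The minimizer $x_{t+1}$ has positive coordinates, so its
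Lagrange condition says that, for some scalar $\lambda_t$,
\begin{equation}\label{eq:update}
u_{t+1}=v_t+\lambda_t\one,
\qquad\text{where}\quad
v_t=u_t+\eta\,\frac{c_t-c_{t-1}}{w_{t,i_t}}\,\e_{i_t}.
\end{equation}
That is, the algorithm multiplies the inverse weight of the played arm by
\[
r_t=1+\eta\,(c_t-c_{t-1})\,\frac{x_{t,i_t}}{w_{t,i_t}},
\]
and then shifts all coordinates equally to normalize.

To see what the tilt does, suppose for a moment that its size were
$\alpha_t=\eta(1-c_{t-1})$. Whenever $i_t\ne i_{t-1}$, we would have
\[
r_t=1+\frac{\eta(c_t-c_{t-1})}{1-\alpha_t}
=\frac{1-\eta+\eta c_t}{1-\eta+\eta c_{t-1}},
\]
and consecutive factors of this form cancel. For the actual $\alpha_t$, a concave
function takes the place of $1-\eta+\eta c$, and the identity becomes an
inequality in the direction we need.

\begin{theorem}\label{thm:max}
If $\eta(1+\alpha)^2\le\alpha$, then against any adaptive adversary
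Algorithm~\ref{alg:max} satisfies
\[
\reg\le\frac{K\ln T}{\eta}
+\alpha\,\E\Big[\sum_{t=2}^T|\ell_{t,i_{t-1}}-\ell_{t-1,i_{t-1}}|\Big]+4
\le\frac{K\ln T}{\eta}+\alpha V_\infty+4.
\]
The condition holds when $\alpha=8\eta$ and $\eta\le\frac1{162}$. With this
$\alpha$ and $\eta=\min\{\frac1{162},\sqrt{K\ln T/V_\infty}\}$, the regret is
$\order(\sqrt{KV_\infty\ln T}+K\ln T)$.
\end{theorem}

\begin{proof}
Since $x_{t,i}/w_{t,i}\le1+\alpha$, we have $|r_t-1|\le\eta(1+\alpha)<1$, so
$r_t$ and $v_t$ are positive.

\emph{Step 1: the product of the $r_t$ controls the regret.}
The function $\Phi(u)=\sum_i(p_iu_i-\ln u_i)$ is convex on $(0,\infty)^K$ and is
minimized at $u_i=1/p_i$. Hence
$\Phi(u_1)-\Phi(u_{T+1})\le\sum_i\ln\frac1{Kp_i}\le K\ln T$.
Its gradient at $u_{t+1}$ is $p-x_{t+1}$, which is orthogonal to $\one$. By
convexity and \eqref{eq:update},
\[
\Phi(u_{t+1})\le\Phi(v_t)
=\Phi(u_t)+\eta\,p_{i_t}\frac{c_t-c_{t-1}}{w_{t,i_t}}-\ln r_t .
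\]
The middle term has conditional expectation $\eta(\inn{p,\ell_t}-c_{t-1})$. We
sum over $t$ and use \eqref{eq:p} and $\sum_tc_t\le1+\sum_tc_{t-1}$ to get
\begin{equation}\label{eq:product}
\reg\le2+\frac{K\ln T}{\eta}-\frac1\eta\,\E\Big[\sum_{t=1}^T\ln r_t\Big].
\end{equation}

\emph{Step 2: the product telescopes.}
On $[0,1]$ let $F(c)=\eta c+\eta\alpha(c-c^2/2)$. Then
$0<F'\le\eta(1+\alpha)$, and $e^F$ is concave because
$(F')^2+F''\le\eta^2(1+\alpha)^2-\eta\alpha\le0$. For $t\ge2$ put
\[
\delta_t=F(c_t)-F(c_{t-1}),
\qquad
\theta_t=(1-\alpha_t)\frac{x_{t,i_t}}{w_{t,i_t}}\in(0,1].
\]
Note that $F'(c_{t-1})=\eta/(1-\alpha_t)$. The tangent to $e^F$ at $c_{t-1}$
gives $e^{\delta_t}\le1+F'(c_{t-1})(c_t-c_{t-1})$. Together with the weighted
AM--GM inequality, this yields
\[
r_t=1+\theta_tF'(c_{t-1})(c_t-c_{t-1})
\ge1-\theta_t+\theta_te^{\delta_t}\ge e^{\theta_t\delta_t}.
\]
Now $\theta_t=1$ unless $i_t=i_{t-1}$, and in that case
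$\delta_t\le\eta(1+\alpha)d_t$, where
$d_t=|\ell_{t,i_{t-1}}-\ell_{t-1,i_{t-1}}|$. Therefore
\[
\ln r_t\ge\delta_t-(1-\theta_t)\,\eta(1+\alpha)\,d_t .
\]
The quantity $d_t$ is fixed before $i_t$ is drawn, and
$\E_t[1-\theta_t]=\alpha_t\le\frac{\alpha}{1+\alpha}$. Since $r_1\ge1$ and
$\sum_{t\ge2}\delta_t=F(c_T)-F(c_1)\ge-2\eta$, we conclude that
\[
\E\Big[\sum_{t=1}^T\ln r_t\Big]\ge-2\eta-\eta\alpha\,\E\Big[\sum_{t=2}^Td_t\Big].
\]
Substituting into \eqref{eq:product} proves the theorem.
\end{proof}

The loss $\inn{x_t,\ell_t}$ of the untilted distribution never appears in this
proof. The learner's own loss enters \eqref{eq:product} directly, one round late,
as the baseline $c_{t-1}$. This is why there is no sampling bias to account for.

\subsection{A sharper bound in terms of $V_1$ for an oblivious adversary}
\label{sec:one}

Theorem~\ref{thm:max} charges for the movement of the arm that supplies the
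baseline. To do better in terms of $V_1$, we let each arm take over this role
with probability at most $1/K$ per round. Algorithm~\ref{alg:one} does so through
three changes.

\paragraph{Baseline.}
The algorithm stores a reference arm $j_t$ and a loss $m_t$ observed on it. A
newly drawn arm $i$ becomes the reference only with probability
$q_{t,i}=1/(1+Kx_{t,i})$.

\paragraph{Tilt.}
The probability moved from arm $i$ to the reference arm is damped by the same
factor $q_{t,i}$. Rounds that use this moved probability cause no update.

\paragraph{Regularizer.}
An entropy term multiplies the curvature of the log-barrier in coordinate $i$ by
$1/q_{t,i}$, which makes the weaker tilt sufficient.

\begin{algorithm}[t]
\caption{}\label{alg:one}
\textbf{Parameters:} $\eta>0$, $\alpha=8\eta$, and
$\psi(x)=\frac1\eta\sum_i\big(\ln\frac1{x_i}+Kx_i\ln x_i\big)$.\\
\textbf{Start:} $x_1=\one/K$, $j_1=1$ and $m_1=1$. Each of $x,j,m$ carries over
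to the next round unless it is changed below.\\
\textbf{For} $t=1,\dots,T$, let
\[
q_{t,i}=\frac1{1+Kx_{t,i}},\qquad
w_{t,i}=\frac{x_{t,i}}{1+\alpha q_{t,i}(1-m_t)},\qquad
b_t=1-\sum_iw_{t,i},
\]
and take exactly one of the following $K+1$ actions.
\begin{itemize}\setlength{\itemsep}{0pt}
\item With probability $b_t$, \emph{replay}: play $i_t=j_t$.
\item With probability $w_{t,i}$, \emph{draw} arm $i$: play $i_t=i$, observe
$c_t$, and set
\[
x_{t+1}=\argmin_{x\in\Delta_K}\ \frac{c_t-m_t}{w_{t,i}}\,x_i+D_\psi(x,x_t).
\]
Then, with probability $q_{t,i}$, \emph{reset}: set $(j_{t+1},m_{t+1})=(i,c_t)$.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:one}
If $\eta\le\frac1{20}$, then against any oblivious adversary
Algorithm~\ref{alg:one} satisfies
\[
\reg\le\frac{K\ln(KT)}{\eta}
+8\eta\min\Big\{V_\infty,\ 2\sqrt{TV_1/K}\Big\}+2 .
\]
Tuning $\eta$ gives regret
$\otil\big(\min\{\sqrt{KV_\infty},(KTV_1)^{1/4}\}+K\big)$.
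\end{theorem}

The proof is in Appendix~\ref{app:one}. Theorem~3 of \citet{bubeck2019} bounds
the regret of their second algorithm, which has a further parameter $\beta$, by
$\order\big(\frac{K\ln T}\eta+\frac{\eta V_1}{K\beta}+\eta\sqrt{\beta TV_1}\big)$.
Theorem~\ref{thm:one} attains this bound for every $\beta$ at once. Indeed,
$V_\infty\le V_1/(K\beta)$ if $\beta\le1/K$, and
$\sqrt{TV_1/K}\le\sqrt{\beta TV_1}$ otherwise. When $V_1\ge T/K$, our tuned rate
$(KTV_1)^{1/4}$ is smaller than their $K^{1/3}V_1^{1/3}T^{1/6}$ by the factor
$(KV_1/T)^{1/12}$.

\appendix

\section{Open Problems}

\citet{bubeck2019} ask whether regret of order $\sqrt{V_1}$ is attainable against
an oblivious adversary. Theorem~\ref{thm:one} narrows the gap but does not close
it. It would also be interesting to know whether \eqref{eq:product} leads to a
short proof of the second-order bound of \citet{zhang2026}.

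\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

The decreasing bijection $\phi(y)=1/y-K\ln y$ from $(0,\infty)$ to $\R$ now plays
the role of $1/y$. The role of the logarithm is played by $G:\R\to\R$, defined by
$G(\phi(y))=-\ln y-Ky$. Differentiating gives
\[
G'(\phi(y))=y,\qquad G''(\phi(y))=-\frac{y^2}{1+Ky}.
\]
We need one Taylor estimate for $G$, Lemma~\ref{lem:taylor} below.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{Step 1: the potential.}
Let $u_{t,i}=\phi(x_{t,i})$ and $\Phi(u)=\sum_i(p_iu_i-G(u_i))$. This function is
convex and is minimized at $u_i=\phi(p_i)$. We have $\Phi(u_1)=2K$ and
\[
\min\Phi=\sum_i\big(1-Kp_i\ln p_i+\ln p_i+Kp_i\big)\ge2K-K\ln(KT).
\]
Suppose that round $t$ draws arm $i$, and put $z=\eta(c_t-m_t)/w_{t,i}$. The
Lagrange condition says that $u_{t+1}$ differs from $u_t+z\e_i$ by a multiple of
$\one$. As before, $\nabla\Phi(u_{t+1})=p-x_{t+1}$ is orthogonal to $\one$, so
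\begin{equation}\label{eq:pot}
\Phi(u_{t+1})\le\Phi(u_t)+p_iz-\big(G(u_{t,i}+z)-G(u_{t,i})\big).
\end{equation}

\emph{Step 2: telescoping.}
Write $x=x_{t,i}$, $q=q_{t,i}$, $h=c_t-m_t$ and $f(c)=c-c^2/2$. Then
$xz=\eta h(1+\alpha q(1-m_t))$. Since $(1+\alpha)^2\le2$, we have
$(xz)^2\le2\eta^2h^2\le\frac14$. Lemma~\ref{lem:taylor} and $\alpha=8\eta$ give
\begin{align*}
G(u_{t,i}+z)-G(u_{t,i})
&\ge\eta h+\eta\alpha q(1-m_t)h-4\eta^2qh^2\\
&=\eta h+\eta\alpha q\big(f(c_t)-f(m_t)\big).
\end{align*}
We insert this into \eqref{eq:pot} and average over the actions of round $t$. A
replay changes nothing, and a draw of arm $i$ is followed by a reset with
probability $q_{t,i}$. Hence $\Psi_t=\Phi(u_t)/\eta+\alpha f(m_t)$ satisfies
\begin{align*}
\E_t[\Psi_{t+1}-\Psi_t]
&\le\inn{p,\ell_t}-m_t-\sum_iw_{t,i}(\ell_{t,i}-m_t)\\
&=\inn{p,\ell_t}-\E_t[c_t]+b_t(\ell_{t,j_t}-m_t).
\end{align*}
Moreover $b_t=\sum_i(x_{t,i}-w_{t,i})=\alpha(1-m_t)\sum_iq_{t,i}w_{t,i}$, which is
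at most $\alpha$ times the conditional probability of a reset in round $t$.
Summing over $t$, and using \eqref{eq:p} and $0\le\alpha f\le1$, we obtain
\[
\reg\le\frac{K\ln(KT)}\eta+2+\alpha\,\E[S],
\qquad
S=\sum_{t\text{ reset}}\max\{\ell_{t,j_t}-m_t,\,0\}.
\]

\emph{Step 3: movement between resets.}
The first reset contributes nothing to $S$, because $m_1=1$. Thus
$S\le\sum_{(s,s')}|\ell_{s',i_s}-\ell_{s,i_s}|$, where the sum is over pairs
$s<s'$ of consecutive reset rounds. The intervals $(s,s']$ are disjoint, so the
triangle inequality gives $\E[S]\le V_\infty$.

For the other bound we may assume $V_1>0$. Let $L=\lfloor\sqrt{KT/V_1}\rfloor$.
At most $T/(L+1)$ pairs have $s'-s>L$, and each contributes at most $1$. Applying
the triangle inequality to the remaining pairs,
\[
S\le\frac T{L+1}
+\sum_{s\text{ reset}}\ \sum_{t=s+1}^{\min\{s+L,T\}}|\ell_{t,i_s}-\ell_{t-1,i_s}|.
\]
As the adversary is oblivious, we may condition on the whole loss sequence. Given
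this sequence and the past, round $s$ resets to arm $i$ with probability
$q_{s,i}w_{s,i}\le x_{s,i}/(1+Kx_{s,i})\le1/K$. Each $t$ occurs in the inner sum
for at most $L$ values of $s$. Therefore
\[
\E[S]\le\frac T{L+1}+\frac{LV_1}K\le2\sqrt{TV_1/K}. \qedhere
\]
\end{proof}

\subsection{A technical lemma}

\begin{lemma}\label{lem:taylor}
If $x>0$ and $|xz|\le\frac12$, then
$G(\phi(x)+z)-G(\phi(x))\ge xz-\dfrac{2(xz)^2}{1+Kx}$.
\end{lemma}

\begin{proof}
By Taylor's theorem, the left side equals
$xz-\frac{z^2}2\cdot\frac{y^2}{1+Ky}$ for some $y>0$ with
$|\phi(y)-\phi(x)|\le|z|$. Both terms of $\phi$ are decreasing, so
$|1/y-1/x|\le|z|\le1/(2x)$, and hence $y\le2x$. Since $y^2/(1+Ky)$ increases with
$y$, it is at most $4x^2/(1+Kx)$.
\end{proof}

\end{document}
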